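# Every level of quantum memory gives an exponential advantage for learning signals at capped probe energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that carries one qubit between time windows can learn temporal correlations of a classical signal far faster than one that carries only classical data. We show that this is the first step of an infinite hierarchy, and we determine the scaling of each step. For every fixed $d\ge2$ we construct a bounded $m$-time correlator that a sensor with a $d$-level memory learns to constant accuracy from $O(1)$ signal trajectories, using $1/8$ of a photon per window. With $d-1$ levels and a cap $E$ on the mean photon number, imposed for every measurement record and memory state, $\exp(\Theta(m/(E+1)))$ trajectories are necessary and sufficient. The lower bound allows unlimited classical memory, adaptivity and short-lived ancillas. If only the expected total energy is counted, vacuum included, the advantage is exactly quadratic: $O(m)$ against $\Theta(m^2)$. For a single-spin sensor it is exponential with no energy constraint. For the temporal Fourier coefficient of Kannan et al., at unit frequency and cap $E$, we place the memoryless exponent between $m/(8E+5)$ and $m/(8E+2)$.

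## I. Introduction

Long-lived coherence is difficult to add to a sensor, while classical storage is almost free. It is therefore important to know what each increment of quantum memory buys. Kannan et al. [1] recently organized bosonic sensors into a hierarchy of architectures. One of its rungs compares no memory with one memory qubit. The qubit accumulates the phase $e^{i(x_1+\dots+x_m)}$ of $m$ successive displacements, whereas a memoryless sensor must multiply $m$ noisy readings.

This comparison leaves two questions. The first is whether anything is gained after the first qubit. A qubit can store a real number without rounding, and it can be measured and reused with the help of an unlimited classical record. The signal is itself classical, so a qubit and a record might suffice to imitate any larger memory. The second question concerns energy. Polloreno and Smith [2] showed that the exponential separation of Ref. [1] for a static Fourier coefficient disappears when both sensors may concentrate their photons in rare trials. The memory rung is sensitive to the same issue (Appendix A.2).

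In this paper, we answer both questions. A memory with $d$ levels is exponentially more powerful than one with $d-1$ levels, for every $d$, when the same energy cap is imposed on both. A qutrit beats a qubit, and two qubits beat a qutrit. Our bounds have the optimal dependence on the number of windows and on the energy. When photons may be allocated freely, each step of the hierarchy survives as a quadratic advantage, which is again optimal for our tasks.

The reason is geometric. Learning the correlator requires following a point on a unitary orbit of dimension at least $2d-2$. Once the classical record is fixed, the pure states of an $r$-level memory supply only $2r-2$ parameters. The other directions must be followed by measurement, and the resulting errors accumulate.

## II. Exponential quantum advantage at every memory dimension

A signal is a probability law $P$ on sequences of displacements $z_j=(x_j,p_j)$, $j=1,\dots,m$. One *query* draws a fresh sequence and applies its entries to the sensor in $m$ successive windows. An *$r$-level protocol* may use any ancillas, probes and measurements in a window. Between windows it keeps only a state in $\mathbb C^r$ and a classical record. The case $r=1$ is memoryless. A protocol has *cap $E$* if every probe has mean photon number at most $E$, whatever the record and the memory state. Appendix B gives the formal definitions.

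Let $\Pi_1,\dots,\Pi_{d^2}$ be the projectors on $\mathbb C^d$ onto the vectors
$$|j\rangle\quad(1\le j\le d),\qquad \tfrac{|j\rangle+|k\rangle}{\sqrt2},\quad \tfrac{|j\rangle+i|k\rangle}{\sqrt2}\quad(j<k),$$
in any fixed order, and extend the list periodically. For a Hermitian matrix $O$, define
$$\Psi_O(P)=\mathbb E_P\,\langle1|U(x)^\dagger O\,U(x)|1\rangle,\qquad U(x)=e^{-ix_m\Pi_m}\cdots e^{-ix_1\Pi_1}. \tag{1}$$
This is a noncommutative version of a temporal Fourier coefficient. To *learn* $\Psi_O$ is to estimate it within $1/(10d^2)$, with probability at least $2/3$, for every $P$. For $1\le r<d$, put
$$K=d^{\,140d/(d-r)}.$$

**Theorem 1 (Exponential advantage from each memory level).** *Let $1\le r<d$, and let $m\ge K$ be a multiple of $d^2$. There is a traceless $O$ of unit Hilbert–Schmidt norm, depending only on $d$ and $m$, with the following properties for every $E\ge0$.*

*(a) A $d$-level protocol with cap $1/8$ learns $\Psi_O$ with $O(d^4)$ queries.*

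*(b) Every $r$-level protocol with cap $E$ that learns $\Psi_O$ needs at least $\frac23\exp\frac{m}{K(E+1)}$ queries.*

*(c) Memoryless squeezed homodyne detection with cap $E$ learns $\Psi_O$ with $O\big(d^4\exp\frac{m}{8E+2}\big)$ queries.*

For fixed $d$, having $d-1$ levels is thus no better than having no memory, apart from the constant in the exponent. The missing level can be replaced at polynomial query cost only by raising the cap to order $m/\log m$. When $q+1$ qubits are compared with $q$, the constant $K=d^{280}$ is polynomial in $d$. At constant cap, a superpolynomial separation therefore persists until $q$ is a small multiple of $\log m$.

Next we remove the cap. Define the *cost* of a protocol as the worst-case expected sum of $\langle2\hat n+1\rangle$ over all windows of all its queries. This is twice the total probe energy, vacuum included. It permits arbitrarily bright probes on rare branches, whether classical or coherent.

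**Theorem 2 (Quadratic advantage under free allocation of energy).** *For the task of Theorem 1, a $d$-level protocol achieves cost $O(d^4m)$. Every $r$-level protocol needs cost at least $m^2/K$. A memoryless protocol achieves cost $O(d^4m^2)$.*

For a sensor with a bounded generator, no energy convention is needed.

**Corollary 3 (Spin sensors).** *In the task of Theorem 1, replace the oscillator by $n$ spins-$\frac12$, on which window $j$ acts as $e^{-ix_jJ_z}$. One spin and a $d$-level memory learn $\Psi_O$ with $O(d^4)$ queries. With $n$ spins and an $r$-level memory, at least $\frac23e^{m/(Kn^2)}$ queries are needed.*

For the first step of the hierarchy we obtain nearly exact constants, using the correlator studied in Ref. [1].

**Theorem 4 (The memoryless exponent).** *Consider estimating $\mathbb E_P\,e^{i(x_1+\dots+x_m)}$ within $1/5$, with probability at least $2/3$ for every $P$. One memory qubit with cap $1/8$ needs $O(1)$ queries. The optimal number $N$ of queries for memoryless protocols with cap $E$ satisfies*
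$$\tfrac29\,e^{m/(8E+5)}\le N\le O\big(e^{m/(8E+2)}\big).$$

At large $E$, non-Gaussian probes, short-lived entanglement and feedback thus leave the leading exponent of squeezed homodyne detection unchanged.

## III. Methods

The upper bounds use the conditional-displacement echo of Ref. [1] and Gaussian deconvolution. The main work is the lower bound. For memoryless protocols the likelihood of a record factorizes over windows. With even one memory qubit it does not.

We propagate the observable $O$ backward through the signal, one block of $d^2$ windows at a time, weighted by the protocol's final decision. For each record, this gives a matrix-valued quadratic function of the memory vector. Its normalized range is an algebraic image of $2r-2$ real parameters. A count of sign patterns shows that, at every small scale, such a set stays away from most of a unitary orbit.

The energy determines the relevant scale. On cubes of side about $E^{-1/2}$ in signal space, the amplitudes of the measurement outcomes vary little on average. The protocol cannot then concentrate on the small part of a cube that its memory follows well. Each block consequently loses a fraction of order $1/E$ of the correlation. A single inequality, Lemma C.3, expresses this tradeoff and yields both Theorems 1 and 2.

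## IV. Discussion

The memory rung of the sensing hierarchy splits into infinitely many rungs, one per Hilbert-space dimension. All of them already appear for one oscillator and weak classical displacements along one quadrature. The scaling in Theorem 1 is also the largest that single-quadrature echo protocols of bounded amplitude can produce, whatever their memory (Proposition D.2).

Our results assume ideal operations and a memory bound enforced at window boundaries. The constant $K$ is very large, and we have not optimized it. Only Theorem 4 has constants suited to experiments.

## Appendices

**Roadmap.** Appendix A discusses earlier work, and Appendix B fixes the model. Appendix C proves the lower bounds, and Appendix D gives the protocols. Appendix E lists open directions.

## Appendix A. Overview and related works

### A.1. Quantum memory in learning

Exponential separations from quantum memory, and a hierarchy in the number of jointly measured copies, were established by Chen, Cotler, Huang and Li [3, 4]. Du et al. [5] obtain an exponential advantage from one extra qubit for multi-time correlators of an unknown many-qubit unitary. Liu, Liu and Tang [6] prove a memory hierarchy for learning multipartite entanglement properties. In those works the unknown object is a large quantum system. Here it is a classical sequence, both memories may have constant size, and the advantage grows with the duration of the signal.

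Counting quantum memory while leaving classical memory free follows Bisio et al. [7]. Tao and Shen [8] use a similar model for property estimation. The idea of integrating a classical field on one qubit appears in Galvão and Hardy [9]. Expected time-ordered unitaries such as (1) are the noncommutative characteristic functions of Chevyrev and Lyons [10].

### A.2. Sensing temporal correlations

Prabhu et al. [11] proved an exponential advantage of entangled over unentangled sensors for correlated phases. This is the spatial counterpart of the mechanism in Theorem 4. Mele et al. [12] separate Gaussian sensors by their squeezing, and Park and Oh [13] separate sensors with and without idlers. To our knowledge, no earlier work separates consecutive nontrivial memory dimensions for learning classical signals.

The closest result is Theorem 3 of Ref. [1]. Its hard signals have $x_j\in\{0,x_\star\}$, with the parity of the $m$ bits biased by a constant $\pm\epsilon$. In the accompanying experiment the mean energy is kept low by unbalancing the memory qubit, so that its rare branch exceeds the mean. Our cap excludes this.

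Under our cap, the parity instance gives at most a quadratic advantage. Let $\vartheta$ be the supremum of the trace distance between a capped probe, ancillas included, and its shift by $x_\star$. Let $\Phi_j^0,\Phi_j^1$ be the two maps that window $j$ can apply to the record and memory. For one query, the hypotheses differ by
$$2\epsilon\,\tfrac{\Phi_m^0-\Phi_m^1}{2}\circ\dots\circ\tfrac{\Phi_1^0-\Phi_1^1}{2}.$$
Each factor multiplies the trace norm of a Hermitian input by at most $\vartheta$. Hence any memory needs $\Omega(\vartheta^{-m})$ queries. Without memory, multiplying the outcomes of $m$ Helstrom measurements succeeds with $O(\vartheta^{-2m})$ queries. We therefore use continuously distributed displacements.

## Appendix B. Preliminaries and definitions

We take $[\hat x,\hat p]=i$, $\;2\hat n+1=\hat x^2+\hat p^2$ and $D(z)=e^{i(p\hat x-x\hat p)}$. Let $\mathfrak g$ be the real space of traceless Hermitian $d\times d$ matrices, with $\langle X,Y\rangle=\operatorname{Tr}XY$. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms.

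**Definition B.1 ($r$-level protocol).** In each window, the protocol uses its record to choose

- an isometry $V:\mathbb C^r\to\mathcal H_{\rm sensor}\otimes\mathcal H_{\rm ancilla}$, and
- operators $W_y:\mathcal H_{\rm sensor}\otimes\mathcal H_{\rm ancilla}\to\mathbb C^r$ with $\sum_yW_y^\dagger W_y=I$.

On outcome $y$, the memory vector $v$ becomes the unnormalized vector $W_yD(z)Vv$, and $y$ joins the record. The memory may persist between queries. After each complete query the protocol may stop, and it must stop almost surely. It has cap $E$ if $V^\dagger\hat nV\le E\,I$ for every record.

Mixed preparations and general instruments fit this definition: put purifications in the ancilla and discarded Kraus indices in the record. For continuous outcomes, $(W_y)$ is an isometry into $L^2(\mathcal Y;\mathbb C^r)$ and sums over $y$ become integrals.

A *block* consists of $L=d^2$ consecutive windows. Fix the record and the memory vector $v$ at its start, and let its displacements be $(\theta_j,0)$. Write $\xi_y(\theta)\in\mathbb C^r$ for the unnormalized memory vector at its end, where $y$ now lists all outcomes in the block. Then $\sum_y|\xi_y(\theta)|^2=|v|^2$.

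Differentiating in $\theta_j$ inserts $-i\hat p$ in window $j$, and all later operations are isometries. Therefore
$$\sum_y|\partial_j\xi_y(\theta)|^2=\langle\hat p^2\rangle_j\le\langle2\hat n+1\rangle_j. \tag{B1}$$
Here $\langle\cdot\rangle_j$ is the expectation in the $j$th probe, averaged over earlier outcomes in the block and multiplied by $|v|^2$. Our lower bounds use no other property of the sensor.

A *form* on $\mathbb C^r$ is a map $v\mapsto\langle v|Q|v\rangle$ with $Q$ Hermitian, written $Q(v)$. A *$\mathfrak g$-valued form* is a map into $\mathfrak g$ whose coordinates are forms.

**Fact B.2 (Warren [14], as stated in [15]).** *A list of $M\ge k$ real polynomials of degree at most $\Delta$ in $k\ge1$ variables takes at most $(8e\Delta M/k)^k$ sign patterns in $\{-,0,+\}^M$.*

We also use the Poincaré inequality on a cube of side $R$: for the uniform measure, $\operatorname{Var}\xi\le(R/\pi)^2\,\mathbb E|\nabla\xi|^2$. It holds for Hilbert-space-valued $\xi$ by summing over coordinates.

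## Appendix C. Hardness of learning with bounded memory

Fix $1\le r<d$ and set
$$a=\frac1{4d^7},\qquad\tau=d^{-19d/(d-r)},\qquad\kappa=\frac{\tau^2}{320},\qquad\gamma=\kappa a^2.$$
Then
$$4L/\gamma=20480\,d^{16}\tau^{-2}\le d^{\,69d/(d-r)}\le\sqrt K. \tag{C1}$$
Let $\Omega=[-a,a]^L$, and write $U(\theta)=e^{-i\theta_L\Pi_L}\cdots e^{-i\theta_1\Pi_1}$ for the unitary of one block. All cubes below are axis-parallel.

### C.1. A small memory cannot follow an orbit

Fix a unit vector $w\in\mathfrak g$, and let $F(\theta)=U(\theta)\,w\,U(\theta)^\dagger$.

**Lemma C.1 (Orbits spread in $2d-2$ directions).** *We have $|\partial_jF|\le1$ for every $j$. If $\theta$ is uniform on a cube of side $R$ inside $\Omega$, then every measurable set $Z\subset\mathfrak g$ of diameter at most $\Delta$ satisfies*
$$\Pr[F(\theta)\in Z]\le(4d^4\Delta/R)^{2d-2}.$$

*Proof.* Put $k=2d-2$. The derivative $DF(0)$ is the composition of $\theta\mapsto X=\sum_j\theta_j\Pi_j$ with $X\mapsto-i[X,w]$. We bound these two maps separately.

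For Hermitian $X$ and $j<l$, the two projectors associated with $(j,l)$ have expectations $t=c+\operatorname{Re}X_{jl}$ and $t'=c-\operatorname{Im}X_{jl}$, where $c=(X_{jj}+X_{ll})/2$. Hence
$$|X_{jl}|^2\le2t^2+2t'^2+2X_{jj}^2+2X_{ll}^2.$$
Summing gives $|X|^2\le4d\sum_j(\operatorname{Tr}\Pi_jX)^2$. The first map is the adjoint of $X\mapsto(\operatorname{Tr}\Pi_jX)_j$, and both spaces have dimension $d^2$. So all its singular values are at least $1/(2\sqrt d)$.

The singular values of the second map are $|w_j-w_l|$ over ordered pairs of eigenvalues of $w$. Since $w$ is traceless with unit norm, its spectrum has width at least $d^{-1/2}$. Some two consecutive eigenvalues therefore differ by at least $d^{-3/2}$. At least $k$ ordered pairs straddle this gap. Thus the $k$th largest singular value of $DF(0)$ is at least $1/(2d^2)$.

Project $DF(0)$ onto its top $k$ left singular vectors, obtaining a $k\times L$ matrix $M$. Choose a set $I$ of $k$ columns maximizing $|\det M_I|$. By Cramer's rule, $M=M_IC$ with all entries of $C$ in $[-1,1]$. So $\|C\|\le\sqrt{kL}\le d^2$, and
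$$|DF(0)u|\ge|u|/(2d^4)\quad\text{for all $u$ supported on $I$.}$$

On Hermitian matrices, $-i[\Pi_j,\cdot]$ has norm one. Conjugation by $e^{-i\theta_j\Pi_j}$ is orthogonal and within $|\theta_j|$ of the identity. It follows that $|\partial_jF|\le1$, and that $|\partial_jF(\theta)-\partial_jF(0)|\le La$ on $\Omega$. For $u$ supported on $I$,
$$|(DF(\theta)-DF(0))u|\le La\sqrt k\,|u|\le|u|/(4d^4).$$
Integrating along a segment in $\Omega$ gives $|F(\theta+u)-F(\theta)|\ge|u|/(4d^4)$.

Now fix the coordinates outside $I$. The values of $\theta_I$ with $F(\theta)\in Z$ lie in a cube of side $4d^4\Delta$. This proves the probability bound. ∎

**Lemma C.2 (The memory misses half of every cube).** *Let $A$ be a $\mathfrak g$-valued form and $Q$ a nonnegative form on $\mathbb C^r$. Put $\mathcal W=\{A(v)/Q(v):Q(v)>0\}$. On every cube of side $R$ inside $\Omega$,*
$$\Pr[\operatorname{dist}(F(\theta),\mathcal W)<\tau R]\le\tfrac12.$$

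*Proof.* By homogeneity and density, we may restrict to vectors $v=(1,\zeta)$ with $\zeta\in\mathbb C^{r-1}=\mathbb R^{2r-2}$. Let $\theta_0$ be the center of the cube. By Lemma C.1, $|F(\theta)-F(\theta_0)|\le LR/2$. Only points of $\mathcal W$ within $LR$ of $F(\theta_0)$ can therefore matter.

Choose orthonormal coordinates on $\mathfrak g$. In each coordinate, cover the relevant interval of length $2LR$ by a grid of spacing $\tau R$. This takes at most $3d^4/\tau$ grid values in total. For a grid value $t$ in coordinate $i$, the function $A_i(v)-tQ(v)$ is a polynomial of degree at most two in $\zeta$. By Fact B.2, these polynomials take at most $(66d^4/\tau)^{2r-2}$ sign patterns. This count also holds for $r=1$, where there is only one vector $v$.

Group the relevant points of $\mathcal W$ by sign pattern. Two points in one group differ by at most $\tau R$ in each coordinate, hence by at most $d\tau R$ in norm. The $\tau R$-neighborhood of a group has diameter at most $2d\tau R$. By Lemma C.1 and a union bound, the probability in question is at most
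$$(66d^4/\tau)^{2r-2}(8d^5\tau)^{2d-2}\le(528d^9)^{2d-2}\,\tau^{2(d-r)}\le d^{19(2d-2)}\,d^{-38d}\le\tfrac12.\qquad∎$$

### C.2. The loss in one block

**Lemma C.3 (Correlation against energy).** *For each $y$, let $A_y$ be a $\mathfrak g$-valued form and $Q_y$ a form on $\mathbb C^r$, with*
$$|A_y(v)|\le\min\{|v|^2,Q_y(v)\}\quad\text{for all }v.$$
*Let $\xi=(\xi_y)$ belong to the Sobolev space $H^1(\Omega;\bigoplus_y\mathbb C^r)$. For $\theta$ uniform on $\Omega$, put*
$$B=\mathbb E_\theta\sum_yU(\theta)^\dagger A_y(\xi_y(\theta))\,U(\theta).$$
*Then for every $0<s\le a^2$,*
$$|B|\le(1-\kappa s)\,\mathbb E_\theta\sum_yQ_y(\xi_y)+80\kappa s^2\,\mathbb E_\theta\sum_y|\nabla\xi_y|^2.$$

*Proof.* Assume $B\ne0$, and define $F$ using $w=B/|B|$. Then $|B|=\mathbb E_\theta\sum_y\langle F,A_y(\xi_y)\rangle$. Tile $\Omega$ by equal cubes whose side $R$ lies in $[\sqrt s/2,\sqrt s]$, and put $\delta=\tau^2R^2/2$.

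Fix one cube and one $y$, and drop the index $y$. In Steps 1 to 3, expectations and variances refer to this cube. Define the deficit
$$G(\theta)=Q(\xi(\theta))-\langle F(\theta),A(\xi(\theta))\rangle\ge0.$$

*Step 1: the deficit on half of the cube.* If $|F|=1$ and $|X|\le1$, then $\langle F,X\rangle\le1-|F-X|^2/2$. Apply this to $X=A(\xi)/Q(\xi)$. Lemma C.2 gives a set $\mathcal G$, occupying at least half of the cube, on which
$$G\ge\delta\,Q(\xi). \tag{C2}$$
Where $Q(\xi)=0$, this inequality is trivial.

*Step 2: large eigenvalues of $Q$.* Write $\xi=\xi_-+\xi_+$, where $\xi_-$ is the projection onto the eigenspaces of $Q$ with eigenvalue at most $4$. Let $q_\pm=Q(\xi_\pm)$, so that $Q(\xi)=q_-+q_+$.

The form $H=\langle F,A(\cdot)\rangle$ satisfies $-Q\le H\le Q$. Hence $|\langle\xi_-|H|\xi_+\rangle|\le\sqrt{q_-q_+}$. Also $H(\xi_+)\le|\xi_+|^2\le q_+/4$. Therefore
$$H(\xi)\le q_-+2\sqrt{q_-q_+}+q_+/4\le5q_-+q_+/2.$$
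This gives $G\ge q_+/2-4q_-$, so everywhere on the cube
$$Q(\xi)\le2G+9q_-. \tag{C3}$$

*Step 3: from half of the cube to all of it.* Let $u=Q^{1/2}\xi_-$. Then $|u|^2=q_-$ and $\operatorname{Var}u\le4\operatorname{Var}\xi$. Multiply the inequality $|\mathbb Eu|^2\le2|u|^2+2|u-\mathbb Eu|^2$ by the indicator of $\mathcal G$ and average. By (C2),
$$\tfrac12|\mathbb Eu|^2\le2\,\mathbb EG/\delta+2\operatorname{Var}u.$$
Hence $\mathbb Eq_-=|\mathbb Eu|^2+\operatorname{Var}u\le4\,\mathbb EG/\delta+20\operatorname{Var}\xi$. Inserting this in (C3) gives
$$\mathbb EQ(\xi)\le40\,\mathbb EG/\delta+180\operatorname{Var}\xi.$$
Equivalently,
$$\mathbb E\langle F,A(\xi)\rangle\le\Big(1-\frac\delta{40}\Big)\mathbb EQ(\xi)+\frac92\,\delta\operatorname{Var}\xi.$$

*Step 4: summation.* Sum over $y$, apply the Poincaré inequality, and average over the cubes. The claim follows from $\delta/40\ge\kappa s$ and $\frac92\delta R^2/\pi^2\le\tau^2s^2/4=80\kappa s^2$. ∎

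### C.3. The loss in one query

Let $m=TL$. Under the reference signal $P_0$, the $x_j$ are independent and uniform on $[-a,a]$, and all $p_j$ vanish. For a unit vector $O\in\mathfrak g$, let $g(x)=\langle1|U(x)^\dagger O\,U(x)|1\rangle$.

**Proposition C.4.** *Run an $r$-level protocol on one query $x\sim P_0$, starting from any record and any unit memory vector. Let $Z\in[-1,1]$ be any later output that depends on $x$ only through the resulting record and memory.*

*(a) Suppose that, for some $\Lambda\ge1$, the left side of (B1) is at most $\Lambda|v|^2$ for all records, $v$, $\theta$ and $j$. Then $|\mathbb E[Zg]|\le e^{-\gamma T/(2\Lambda)}$.*

*(b) If the query has expected cost $\mathcal C$, then $|\mathbb E[Zg]|\le4\,\mathcal C/(\gamma T)^2$.*

*Proof.* Consider a record at a point where $t$ blocks of the query remain. Let $U_{\rm rem}$ be the ordered product of their unitaries. Define
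$$A_t(v)=|v|^2\;\mathbb E\big[Z\,U_{\rm rem}^\dagger O\,U_{\rm rem}\big],$$
where the protocol continues from this record with memory $v/|v|$. By the Born rule, $A_t$ is a $\mathfrak g$-valued form, and $|A_t(v)|\le|v|^2$. Blocks are independent under $P_0$, so
$$A_{t+1}(v)=\mathbb E_\theta\sum_yU(\theta)^\dagger A_{t,y}(\xi_y(\theta))\,U(\theta).$$
Here $A_{t,y}$ belongs to the record extended by $y$. Since $\mathbb E[Zg]=\langle1|A_T(v)|1\rangle$, it suffices to bound $|A_T(v)|$.

(a) Let $\rho=1-\gamma/(2\Lambda)$. Suppose $|A_t(v)|\le\rho^t|v|^2$ for all records and all $v$, as holds for $t=0$. Apply Lemma C.3 to the forms $\rho^{-t}A_{t,y}$, with $Q_y=I$ and $s=a^2/\Lambda$. Since $80a^2L\le1/2$,
$$|A_{t+1}(v)|\le\rho^t\big(1-\kappa s+80\kappa s^2\Lambda L\big)|v|^2\le\rho^{t+1}|v|^2.$$

(b) Let $C_t(v)$ be the expected cost of the remaining $t$ blocks, multiplied by $|v|^2$. This is a form, and $C_t(v)\ge|v|^2$ for $t\ge1$. By (B1),
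$$C_{t+1}(v)\ge\mathbb E_\theta\sum_yC_{t,y}(\xi_y)+\mathbb E_\theta\sum_y|\nabla\xi_y|^2. \tag{C4}$$
These forms may be infinite outside a subspace. If $C_{t+1}(v)$ is finite, however, then $\xi_y(\theta)$ lies almost everywhere in the subspace on which $C_{t,y}$ is finite. We may then compose $A_{t,y}$ and $C_{t,y}$ with the projection onto that subspace.

Set $b_1=1$ and $b_{t+1}=b_t(1-\gamma\sqrt{b_t})$. We claim that $|A_t(v)|\le b_tC_t(v)$, which is clear for $t=1$. For the inductive step, apply Lemma C.3 with $Q_y=b_tC_{t,y}$ and $s=a^2\sqrt{b_t}$:
$$|A_{t+1}(v)|\le b_{t+1}\,\mathbb E_\theta\sum_yC_{t,y}(\xi_y)+80\kappa a^4b_t\,\mathbb E_\theta\sum_y|\nabla\xi_y|^2.$$
Since $80\kappa a^4b_t\le b_t/4\le b_{t+1}$, inequality (C4) completes the induction.

Finally, $b_{t+1}^{-1/2}\ge b_t^{-1/2}+\gamma/2$. Hence $b_T\le4/(\gamma T)^2$. ∎

### C.4. Lower bounds in Theorems 1 and 2 and Corollary 3

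*The two hypotheses.* For an orthonormal basis $O_1,\dots,O_{d^2-1}$ of $\mathfrak g$ and any unitary $U$,
$$\sum_i\langle1|U^\dagger O_iU|1\rangle^2=1-1/d.$$
We can therefore choose a basis element $O$ with $\mathbb E_{P_0}g^2\ge1/(d(d+1))\ge2/(3d^2)$.

Let $\mu=\mathbb E_{P_0}g$. Apply Proposition C.4(a) with vacuum probes and $Z=1$. By (C1) and $m\ge K$,
$$|\mu|\le e^{-\gamma m/(2L)}\le\frac{2L}{\gamma m}\le\frac{\gamma}{8L}\le\frac1{3d}.$$
Thus $\operatorname{Var}_{P_0}g\ge1/(2d^2)$. Since $|g|\le1$, the measure $P_1=\big(1+\tfrac12(g-\mu)\big)P_0$ is a probability law, and
$$\Psi_O(P_1)-\Psi_O(P_0)=\tfrac12\operatorname{Var}_{P_0}g\ge1/(4d^2).$$
This exceeds twice the required accuracy. Thresholding a successful estimate gives a decision $Z=\pm1$ with $\mathbb E_{P_1}Z-\mathbb E_{P_0}Z\ge2/3$.

*Hybrid argument.* Suppose first that at most $N$ queries are made. In hybrid $i$, draw the first $i$ trajectories from $P_0$ and the rest from $P_1$. Hybrids $i-1$ and $i$ differ only in query $i$.

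Condition on all trajectories and outcomes before that query. They have the same law as under $P_0$. If the query is made, the two conditional means of $Z$ differ by
$$\tfrac12\big(\mathbb E[Zg]-\mu\,\mathbb E[Z]\big),$$
with expectations taken in hybrid $i$. Proposition C.4 bounds $|\mathbb E[Zg]|$. Applied to the constant output $1$, it gives the same bound on $|\mu|$. Summing over $i$, parts (a) and (b) give respectively
$$\tfrac23\le Ne^{-\gamma m/(2L\Lambda)},\qquad\tfrac23\le\frac{4L^2}{\gamma^2m^2}\,\mathcal C_{\rm total},$$
where $\mathcal C_{\rm total}$ is the expected cost under $P_0$. For an unbounded stopping time, truncate and pass to the limit. The first bound then holds with the expected number of queries under $P_0$ in place of $N$.

By (B1), a cap $E$ allows $\Lambda=2E+1$. For $n$ spins, $J_z$ replaces $\hat p$ in (B1), and $J_z^2\le n^2/4$ allows $\Lambda=n^2$. Together with (C1), these inequalities prove Theorem 1(b) and the lower bounds of Theorem 2 and Corollary 3. ∎

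### C.5. Lower bound in Theorem 4

Here we bound the accessible feature information of Ref. [1], using the integration by parts familiar from the van Trees inequality [16].

Let $P_0$ now have independent $x_j$ with centered Gaussian density $f$ of variance $\sigma^2\ge1$, and $p_j=0$. Set $g=\sin\sum_jx_j$ and $P_1=(1+g)P_0$. The imaginary parts of the two coefficients differ by $\mathbb E_{P_0}g^2=(1-e^{-2m\sigma^2})/2>2/5$.

Fix one window and the record before it. Let $\xi_y(x)\in\mathbb C$ be the amplitude of outcome $y$ in this window, and put $\psi_y=\sqrt f\,|\xi_y|$. Since $\sum_y|\xi_y|^2=1$, the cross term in $\sum_y(\psi_y')^2$ vanishes. Thus (B1) gives
$$4\sum_y\int(\psi_y')^2\le J,\qquad J=8E+4+\sigma^{-2}.$$
Write $q_y=\int\psi_y^2$ and $\int\psi_y^2e^{ix}=q_yc_ye^{i\alpha_y}$, with $c_y\ge0$. Integration by parts and Cauchy–Schwarz give
$$(q_yc_y)^2=\Big(2\int\psi_y\psi_y'\sin(x-\alpha_y)\Big)^2\le4\,q_y(1-c_y^2)\int(\psi_y')^2.$$
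The last step uses $\int\psi_y^2\cos^2(x-\alpha_y)\ge q_yc_y^2$. Hence $\sum_yq_y\,c_y^2/(1-c_y^2)\le J$. By Jensen's inequality, $\sum_yq_yc_y^2\le J/(J+1)$.

Under $P_0$, the $x_j$ remain independent given the record $Y$ of a memoryless protocol. So $|\mathbb E[g\mid Y]|$ is at most the product of the $m$ factors $c_y$. Averaging from the last window to the first,
$$\mathbb E\big[\mathbb E[g\mid Y]^2\big]\le(1+1/J)^{-m}.$$
The left side is the $\chi^2$ divergence of the one-query record law under $P_1$ from that under $P_0$. It bounds their relative entropy. By the chain rule, $N$ queries give relative entropy at most $N(1+1/J)^{-m}$.

Success requires total variation distance at least $1/3$. By Pinsker's inequality, the relative entropy must then be at least $2/9$. Letting $\sigma\to\infty$ yields
$$N\ge\tfrac29\Big(1+\frac1{8E+4}\Big)^m\ge\tfrac29\,e^{m/(8E+5)}.\qquad∎$$

## Appendix D. Learning with and without memory

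### D.1. Learning with a $d$-level memory

**Proposition D.1.** *A $d$-level protocol with cap $1/8$ can apply $U(x)$ exactly to its memory in one query, up to a global phase. So can a $d$-level protocol with a single-spin sensor.*

*Proof.* We use the echo of Ref. [1], with a different projector in each window. Prepare the vacuum and apply $C_j=\exp\big(i\hat x\otimes(\Pi_j-\tfrac12)\big)$. Both branches are coherent states with mean photon number $1/8$. After the signal, apply $C_j^\dagger$. Since $e^{-it\hat x}\hat p\,e^{it\hat x}=\hat p+t$,
$$C_j^\dagger D(z_j)C_j=D(z_j)\otimes e^{-ix_j(\Pi_j-1/2)}.$$
The oscillator factors out and can be discarded.

For the spin, start in $|{\downarrow}\rangle$ and flip it on the range of $\Pi_j$, before and after the signal. The memory again receives $e^{-ix_j(\Pi_j-1/2)}$. ∎

Starting from $|1\rangle$ and measuring $O$ gives an unbiased estimate of $\Psi_O$ with values in $[-1,1]$. By Chebyshev's inequality, $O(d^4)$ queries suffice, each of cost $5m/4$. This proves Theorem 1(a) and the $d$-level claims of Theorem 2 and Corollary 3.

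For Theorem 4, use a qubit in an equal superposition and the same projector in every window. Measurements along two equatorial axes give the real and imaginary parts.

### D.2. Learning without memory

The next bound covers every echo protocol along one quadrature, with any finite memory and any intermediate channels.

**Proposition D.2.** *Let $H_1,\dots,H_m$ be Hermitian matrices, each with spectrum in an interval of length $\omega$, and let $\mathcal L_j=[H_j,\cdot]$. For channels $\Phi_j$, a state $\rho_0$ and an observable $O$ with operator norm at most one, put*
$$h(x)=\operatorname{Tr}\big[O\;\Phi_me^{-ix_m\mathcal L_m}\cdots\Phi_1e^{-ix_1\mathcal L_1}(\rho_0)\big].$$
*Memoryless squeezed homodyne detection with cap $E$ estimates $\mathbb E_Ph$ within $\epsilon$, with probability at least $2/3$, using $O\big(\epsilon^{-2}e^{\omega^2m/(8E+2)}\big)$ queries.*

*Proof.* Squeezed vacuum with mean photon number $E$ gives readings $Y_j=x_j+\eta_j$. The $\eta_j$ are independent centered Gaussians of variance
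$$\nu=\frac1{2(\sqrt E+\sqrt{E+1})^2}\le\frac1{8E+2}.$$
In the formula for $h$, replace each $e^{-ix_j\mathcal L_j}$ by $e^{-iY_j\mathcal L_j}e^{\nu\mathcal L_j^2/2}$, and evaluate the result classically. Since $\mathbb E\,e^{-i\eta_j\mathcal L_j}=e^{-\nu\mathcal L_j^2/2}$, this estimator is unbiased.

Centering the spectrum of $H_j$ shows that $\mathcal L_j$ has induced trace norm at most $\omega$. Channels and unitary conjugations do not increase the trace norm. The estimator is therefore bounded by $e^{m\nu\omega^2/2}$, and Chebyshev's inequality completes the proof. ∎

Taking $\omega=1$ proves Theorem 1(c) and the upper bound in Theorem 4. Taking also $E=m$ gives $O(d^4)$ queries of cost $m(2m+1)$ each. This completes the proof of Theorem 2.

## Appendix E. Open directions

**The value of one level.** For $r\le d/2$ our constant $K$ is polynomial in $d$, but for $r=d-1$ it is $d^{O(d)}$. The loss comes from the sign-pattern count. Can $K$ be taken polynomial in $d$ for every $r<d$?

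**Imperfect memories.** Our smaller memory is noiseless, and so is the larger one. How much noise per window can a $d$-level memory tolerate before an ideal $(d-1)$-level memory matches its exponent?

## References

[1] I. Kannan, S. Prabhu, S. A. Khan, M. M. Sohoni, X. Song, S. Roy, A. Senanian, V. Fatemi, P. L. McMahon, and J. Cotler, Exponential quantum advantage for learning signals with a single qubit, arXiv:2608.13521.

[2] A. Polloreno and G. Smith, The quantum limit for learning a Fourier component of random displacements, arXiv:2612.29297.

[3] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, Proc. FOCS 2021, 574.

[4] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, A hierarchy for replica quantum advantage, arXiv:2111.05874.

[5] Z. Du, X. Ma, V. Vedral, and J. Sun, Exponential advantage in quantum observation with one extra qubit, arXiv:2611.30876.

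[6] Z. Liu, C. Liu, and Y. Tang, An exponential memory hierarchy in quantum learning: Causal limits on qubit reuse, arXiv:2612.48722.

[7] A. Bisio, G. M. D'Ariano, P. Perinotti, and M. Sedlák, Memory cost of quantum protocols, Phys. Rev. A **85**, 032333 (2012).

[8] Y. Tao and H. Shen, Structural lower bounds for quantum property estimation with persistent memory, arXiv:2611.05792.

[9] E. F. Galvão and L. Hardy, Substituting a qubit for an arbitrarily large number of classical bits, Phys. Rev. Lett. **90**, 087902 (2003).

[10] I. Chevyrev and T. Lyons, Characteristic functions of measures on geometric rough paths, Ann. Probab. **44**, 4049 (2016).

[11] S. Prabhu, V. Kremenetski, S. A. Khan, R. Yanagimoto, and P. L. McMahon, Exponential advantage in quantum sensing of correlated parameters, Quantum **10**, 1963 (2026).

[12] F. A. Mele, N. Meister, H. Zhao, S. Chen, and H.-Y. Huang, Exponential separation in sensing continuous signals via squeezing, arXiv:2609.38678.

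[13] S. Park and C. Oh, Exponential quantum advantage in stationary signal sensing, arXiv:2610.14424.

[14] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. **133**, 167 (1968).

[15] P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn. **18**, 131 (1995).

[16] R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: A Bayesian Cramér–Rao bound, Bernoulli **1**, 59 (1995).
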